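\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Greedy Load Management in Anycast-based CDNs: Exact Worst-Case Loads under Time-Varying Traffic, With and Without Windup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an anycast-based Content Distribution Network (CDN), a greedy DNS-server throttles traffic in response to the load on its own proxy, although other nodes may have admitted most of that load. Sinha \emph{et al.} proved that two equal-capacity nodes running this heuristic can control constant arrivals of any size if both self-correlations exceed $1/2$, and asked about larger systems. We treat any number of nodes, any correlation matrix with positive diagonal, bounded time-varying arrivals and bounded DNS delays. The dynamics then need not converge. We first add an arbitrarily small anti-windup term to the control-law and determine the worst-case long-run load of every proxy exactly. Freedom from overload of the whole network is then decidable in polynomial time, whereas the worst-case load of a single proxy is NP-hard to approximate. We next turn to the unmodified law. It obeys the same upper bounds when every node has heavy traffic, and has the same worst case for constant arrivals when the matrix is reversible or diagonally stable. For time-varying arrivals with no common peak rate, we give a different exact formula. Finally, we construct an open set of six-node systems that have no overloaded steady state for any arrival vector, but in which the unmodified law overloads a proxy forever under constant arrivals.
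\end{abstract}

\section{Introduction}

A Content Distribution Network (CDN) serves users from proxies placed close to them. With anycast, the proxies advertise one address and Internet routing chooses among them. In the \emph{FastRoute} architecture \cite{fastroute}, a proxy protects itself through its co-located DNS-server, which sends users to a remote data-center when the proxy is busy. However, a user admitted by one DNS-server may land on a different proxy. A node can therefore turn away all of its own users and remain overloaded.

Sinha, Mani, Liu, Flavel and Maltz \cite{sinha,sinhaj} modelled this greedy heuristic by a differential equation. For $N$ nodes they gave a sufficient condition on the arrival rates that rules out such \emph{locally uncontrollable overload}. For two nodes they proved much more \cite[Theorem IV.3]{sinha}: there are no periodic orbits, and (with a common capacity, as in their proof) self-correlations above $1/2$ rule out uncontrollable overload at all constant arrival rates. They left the extension to more nodes open. Their method is to linearize at fixed points and to exclude cycles by a planar argument.

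Related dynamics have been studied in other fields. Agner \emph{et al.} \cite{agner} prove global stability of decentralized anti-windup control when the coupling is an M-matrix. Our coupling has the opposite off-diagonal signs, and global stability can fail. In ecology, Ahmad and Lazer \cite{ahmad} study permanence of competitive Lotka--Volterra systems together with all their subsystems, and Hou \cite{hou} gives delay-independent permanence criteria. These are the closest precedents we know for our backlog bound. Such models have no upper saturation, whereas an admission probability saturates at $1$. A node that stays under-loaded drives its probability exponentially close to $1$, and is correspondingly slow to react later. This effect, known in control as \emph{windup}, turns out to be the only obstacle to reading the worst case off the steady states.

The paper makes the following contributions.
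\begin{itemize}
\item In Section \ref{model}, we extend the model of \cite{sinha} to bounded time-varying arrivals and bounded delays. We introduce an anti-windup parameter $\varepsilon\in[0,1]$; the law of \cite{sinha} is the case $\varepsilon=0$.

\item In Section \ref{aw}, we find the exact worst-case long-run load of each proxy for every $\varepsilon>0$ and every correlation matrix with positive diagonal. We also give a necessary and sufficient condition for uniformly bounded eventual backlog, with an explicit bound. Neither diagonal dominance nor convergence is needed.

\item In Section \ref{orig}, we take $\varepsilon=0$. The upper bounds persist when every node has heavy traffic. The exact worst case persists for constant arrivals and reversible or diagonally stable matrices; this contains the two-node theorem of \cite{sinha}. We also find the exact worst case over all bounded time-varying arrivals, for every matrix with positive diagonal. Lastly, we show that fixed-point analysis gives the wrong answer for an open set of six-node systems, even with constant arrivals and no delay.

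\item In Section \ref{examples}, we evaluate the results in closed form. In particular, we exhibit a system with bounded backlog in which almost no trajectory converges.
\end{itemize}

\section{System Model}\label{model}

\emph{Nodes and coupling:} There are $N$ nodes, and proxy $i$ has capacity $T_i>0$. A request admitted by the DNS-server of node $j$ reaches proxy $i$ with probability $C_{ji}$. The correlation matrix $\bm C$ is nonnegative with unit row sums. Our only standing assumption on it is that the self-correlations $C_{ii}$ are positive. If the nodes admit traffic at rates $\bm y$, the load and the \emph{utilization} of proxy $i$ are
\begin{equation}
S_i(\bm y)=\sum_{j=1}^N C_{ji}y_j,\qquad s_i(\bm y)=S_i(\bm y)/T_i .
\end{equation}

\emph{Arrivals and delays:} Node $j$ receives queries at rate $A_j(t)\in[0,\bar A_j]$ and maintains an admission probability $x_j(t)$. Since DNS-responses are cached, this probability takes effect after a delay $d_j(t)\in[0,d]$:
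\begin{equation}\label{y}
y_j(t)=A_j(t)\,x_j(t-d_j(t)).
\end{equation}
The functions $A_j,d_j$ are only assumed measurable, and $x_j(t)=x_j(0)$ for $t<0$. We write $S_i(t),s_i(t)$ for $S_i(\bm y(t)),s_i(\bm y(t))$.

\emph{Control-law:} For gains $\beta_i>0$ and $\varepsilon\in[0,1]$,
\begin{equation}\label{ode}
\dot x_i=-\beta_i\,x_i(1-x_i+\varepsilon x_i)\,\big(S_i(t)-T_i\big),
\end{equation}
except that $\dot x_i=0$ when $x_i=1$ and $S_i\le T_i$. We take $x_i(0)\in(0,1)$, and also allow $x_i(0)=1$ if $\varepsilon>0$. The choice $\varepsilon=0$, $d=0$, with equal gains, is the law of \cite{sinha}. Every member of the family is greedy and uses only the local load.

The natural coordinates are
\begin{equation}
u_i=\ln\frac{x_i}{1-x_i+\varepsilon x_i}.
\end{equation}
They satisfy $x_i\le e^{u_i}$, and $\dot u_i=\beta_i(T_i-S_i)$ while $x_i<1$. For $\varepsilon>0$, $u_i$ is reflected at the ceiling $\ln(1/\varepsilon)$. For $\varepsilon=0$ there is no ceiling. Picard iteration in these coordinates gives a unique absolutely continuous solution for all $t\ge0$. Statements about derivatives are meant almost everywhere.

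\emph{Performance:} The \emph{long-run utilization} of proxy $i$ is
\begin{equation}
\bar s_i=\limsup_{t\to\infty}\frac1t\int_0^t s_i(t')\,dt'.
\end{equation}
Node $i$ has a \emph{locally uncontrollable overload} if $x_i(t)\to0$ and $\liminf_t S_i(t)>T_i$. This is the definition of \cite{sinha} when the load has a limit. It implies $\bar s_i>1$.

\section{The Greedy Heuristic with Anti-Windup}\label{aw}

\subsection{Motivation}

Suppose that the arrivals are constant and that a trajectory converges; we call its limit a \emph{steady state}. A node that is overloaded in the limit admits nothing. Hence the limiting rates lie in the compact set
\begin{equation}
\mathcal E=\{\bm 0\le\bm y\le\bar{\bm A}:\ s_j(\bm y)\le1\text{ whenever }y_j>0\}.
\end{equation}
Conversely, every point of $\mathcal E$ occurs.

\begin{lemma}\label{attain}
Let $\varepsilon\in[0,1]$, $\bm y^*\in\mathcal E$ and $\bm A(t)\equiv\bm y^*$. Then $\bm y(t)\to\bm y^*$ for all initial states and delays. Every node with $s_i(\bm y^*)>1$ has a locally uncontrollable overload.
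\end{lemma}
\begin{IEEEproof}
Let $y_j^*>0$. Since $S_j(t)\le S_j(\bm y^*)\le T_j$, the probability $x_j$ increases to a limit $\xi$. If $\xi<1$, then $\dot u_j\ge\beta_jC_{jj}y_j^*(1-\xi)>0$ at all times, which is impossible. So $\bm y(t)\to\bm y^*$. If $s_i(\bm y^*)>1$, then $u_i\to-\infty$.
\end{IEEEproof}

The largest steady-state utilization of proxy $i$ is therefore
\begin{equation}
L_i=\max_{\bm y\in\mathcal E}s_i(\bm y).
\end{equation}
We call $(\bm C,\bm T,\bar{\bm A})$ \emph{statically safe} if $L_i\le1$ for all $i$. This is a finite form of Frostman's maximum principle \cite{landkof}: a bound that holds on the support of $\bm y$ must hold everywhere. The question is whether oscillations, delays or well-timed bursts can push the long-run utilization above $L_i$.

\subsection{Worst-Case Load and Backlog}

To measure the margin of safety, let $\rho=\max_i\rho_i$, where
\begin{multline}\label{lp}
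\rho_i=\max\{s_i(\bm y):\ \bm 0\le\bm y\le\bar{\bm A},\ y_i=0,\\
s_j(\bm y)\le1\ \ \forall j\ne i\}.
\end{multline}
Neither $\mathcal E$ nor $\rho$ depends on $\bar{\bm A}$ once $\bar A_j\ge T_j/C_{jj}$ for all $j$. A single choice of $\bar{\bm A}$ thus covers arrivals of every magnitude.

Given a ceiling $U\ge0$ on all the $u_i(t)$, put
\begin{equation}
z_i(t)=\frac{U-u_i(t)}{\beta_iT_i}\ge0 .
\end{equation}
Since $\dot z_i\ge s_i-1$, we have
\begin{equation}\label{excess}
\int_{t_0}^{t_1}(s_i(t)-1)\,dt\le z_i(t_1),\qquad 0\le t_0\le t_1 .
\end{equation}
So $T_iz_i$ bounds the backlog of an initially empty fluid queue at proxy $i$. A bound on $z_i$ also keeps $x_i$ away from $0$. Finally, let $\sigma=\max\{1,\max_is_i(\bar{\bm A})\}$ and
\begin{equation}
h(\delta)=\sigma d+\frac{U+\ln(1/\delta)}{\min_j\beta_jT_j},\qquad 0<\delta<1 .
\end{equation}

\begin{theorem}\label{main}
Let $0<\varepsilon\le1$ and $U=\ln(1/\varepsilon)$. Consider all trajectories with $\bm A(t)\le\bar{\bm A}$ and delays at most $d$.

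1) On every trajectory, for all $\delta\in(0,1)$ and $0\le t_0\le t_1$,
\begin{multline}\label{window}
\int_{t_0}^{t_1}s_i(t)\,dt\le(L_i+\sigma\delta)(t_1-t_0)\\
+h(\delta)\,(2\sigma/\delta)^{N+1}.
\end{multline}
The maximum of $\bar s_i$ over all trajectories is exactly $L_i$, and constant arrivals attain it. In particular, locally uncontrollable overload is impossible if and only if the system is statically safe.

2) If $\rho<1$, then every trajectory satisfies
\begin{equation}\label{backlog}
\|\bm z(t)\|_\infty\le\max\Big\{\frac{h\big(\frac{1-\rho}{2\sigma}\big)}{1-\rho},\ \frac{\|\bm z(0)\|_\infty}{1-\rho}-\frac t2\Big\}.
\end{equation}

3) If $\rho\ge1$, no constant bounds $\limsup_t\|\bm z(t)\|_\infty$ on all trajectories.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{pf_main}.
\end{IEEEproof}

The worst case in part (1) is independent of the gains, the delays and the value of $\varepsilon>0$. The eventual bound in \eqref{backlog} has no explicit dependence on $N$. It is affine in $d$ and in $\ln(1/\varepsilon)$.

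\subsection{Complexity of Verifying Safety}

The set $\mathcal E$ is a union of $2^N$ polytopes. Optimizing over it is hard, but comparing $\max_iL_i$ with $1$ is easy.

\begin{theorem}\label{complexity}
1) The system is statically safe if $\rho<1$, and is not if $\rho>1$. In all cases, including $\rho=1$, static safety can be decided by $O(N^3)$ linear programs, hence in polynomial time for rational data.

2) For each fixed $\delta\in(0,1)$, it is NP-hard to approximate $L_i$ within a factor $N^{1-\delta}$, even with unit capacities.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{pf_complexity}.
\end{IEEEproof}

\section{The Unmodified Greedy Heuristic}\label{orig}

Throughout this section $\varepsilon=0$.

\subsection{When Windup is Harmless}

Call $\bm C$ \emph{reversible} if $\pi_iC_{ij}=\pi_jC_{ji}$ for some positive vector $\bm\pi$ and all $i,j$. Call it \emph{diagonally stable} if $\bm D\bm C^T+\bm C\bm D$ is positive definite for some positive diagonal matrix $\bm D$. The first class allows arbitrarily small self-correlations. The second contains every $\bm C$ with all $C_{ii}>1/2$, because a strictly diagonally dominant matrix with positive diagonal is diagonally stable \cite{hs}.

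\begin{theorem}\label{harmless}
Let $\varepsilon=0$, with any gains and delays at most $d$.

1) Suppose that $\bm A(t)\le\bar{\bm A}$ and $C_{ii}A_i(t)\ge(1+\eta)T_i$ for some $\eta>0$ and all $i,t$. Then \eqref{window} holds, and so does \eqref{backlog} if $\rho<1$, with
\[
U=\max_i\max\{0,\ u_i(0),\ \ln(1/\eta)+\beta_iT_id\}.
\]

2) Suppose that $\bm C$ is reversible or diagonally stable. The maximum of $\bar s_i$ over all trajectories with constant arrivals $\bm A\le\bar{\bm A}$ is exactly $L_i$. These trajectories are all free of locally uncontrollable overload if and only if the system is statically safe.

3) If $\bm C$ is reversible, the arrivals are constant and $d=0$, there is no nonconstant periodic orbit.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{pf_harmless}.
\end{IEEEproof}

\subsubsection*{Special Case (two nodes)}
Every $2\times2$ matrix with positive entries, as assumed in \cite{sinha}, is reversible. Static safety reads
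\begin{equation}\label{two}
C_{ji}\min\{\bar A_j,\ T_j/C_{jj}\}\le T_i\quad\text{for }\{i,j\}=\{1,2\}.
\end{equation}
For $T_1=T_2=T$, this holds for all $\bar{\bm A}$ if both $C_{jj}\ge1/2$. It also holds if $\bar A_j\le T/(1-C_{jj})$ for both $j$. We thus recover all three parts of \cite[Theorem IV.3]{sinha} with a common capacity. Some such restriction on the capacities is needed: \eqref{two} fails for $C_{11}=C_{22}=2/3$, $\bm T=(1,3)$, $\bar A_2=4$.

\subsection{The Exact Cost of Windup}

With $\varepsilon=0$, an idle node accumulates unlimited credit, and the nodes can then be made to spend it one after another. Let $\mathcal W$ be the set of $\bm y\ge\bm0$ for which some linear order $\preceq$ on the nodes satisfies
\begin{equation}\label{W}
\sum_{k\preceq j}C_{kj}y_k\le T_j\qquad\forall j .
\end{equation}
This set is compact and contains $\mathcal E$: place the nodes with $y_j=0$ first.

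\begin{theorem}\label{windup}
Let $\varepsilon=0$, and fix the gains, the bounded delays and the initial state. The supremum of $\bar s_i$ over all bounded arrival functions, with no common bound imposed, equals $\max_{\bm y\in\mathcal W}s_i(\bm y)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{pf_windup}.
\end{IEEEproof}

\subsection{Overload that No Steady State Reveals}

One might hope that constant arrivals prevent windup from doing harm. In fact, the nodes can generate the required bursts for one another.

\begin{theorem}\label{counter}
Let $N=6$, $\varepsilon=0$ and $d=0$. There is a nonempty open set of parameters $(\bm C,\bm T,\bm A,\bm\beta)$, with $\bm C$ positive and stochastic and $\bm A$ constant, for which both of the following hold.

1) We have $\rho<1$ for every $\bar{\bm A}$. Hence no constant arrival vector has an overloaded steady state.

2) Under the arrivals $\bm A$, node $6$ has a locally uncontrollable overload for a nonempty open set of initial states.
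\end{theorem}
\begin{IEEEproof}
Five nodes form a ring in which activity circulates with geometrically growing period. The sixth receives a share of their traffic. See Appendix \ref{pf_counter}.
\end{IEEEproof}

Thus the hypothesis $\varepsilon>0$ cannot be dropped from Theorem \ref{main}, nor the hypothesis on $\bm C$ from part (2) of Theorem \ref{harmless}. On these same networks, every $\varepsilon>0$ gives bounded backlog under all bounded arrivals and delays.

\section{Numerical Examples}\label{examples}

\emph{Two nodes:} Take equal capacities and $C_{11}=C_{22}=c\in(1/2,1)$, and put $r=(1-c)/c$. Then $\rho\le r<1$, so the backlog is bounded for $\varepsilon>0$. For $\varepsilon=0$, maximizing over \eqref{W} gives the worst-case long-run utilization $1+r-r^2$, which is $5/4$ at $c=2/3$. The two-node guarantee of \cite{sinha} therefore does not prevent long-run overload when arrivals vary.

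\emph{Rings:} Index the nodes modulo $N$, take equal capacities, and let $C_{j,j-k}=c_k$ with $c_0>c_1>\dots>c_{N-1}>0$. Put $\gamma=\max_{k\ge1}c_k/c_{k-1}<1$. If $y_i=0$, then
\begin{equation}\label{ring}
S_i=\sum_{k=1}^{N-1}c_ky_{i+k}\le\gamma\sum_{k=1}^{N-1}c_{k-1}y_{i+k}\le\gamma S_{i+1}.
\end{equation}
Hence $\rho\le\gamma$ for every $\bar{\bm A}$, although the self-correlation $c_0$ may be arbitrarily close to $1/N$.

\emph{Safety without convergence:} Take the ring with $N=5$,
\[
(c_0,\dots,c_4)=(0.26,\,0.25,\,0.24,\,0.23,\,0.02),
\]
$T_i=\beta_i=1$, $A_i=5$ and $\varepsilon=d=0$. By part (1) of Theorem \ref{harmless}, every trajectory has bounded backlog and stays in a compact subset of $(0,1)^5$. The eigenvalues of $\bm C$ are $1$ and two conjugate pairs with real parts
\[
0.26+0.27\cos\tfrac{2\pi m}5+0.47\cos\tfrac{4\pi m}5,\qquad m=1,2,
\]
that is, about $-0.037$ and $0.187$. So $x_i=1/5$ is the only interior fixed point. Its Jacobian is $-\frac45\bm C^T$, which makes it a hyperbolic saddle. Only trajectories on its stable manifold, a null set, converge.

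\section{Conclusion}

With any positive anti-windup term, the steady states determine the worst-case long-run load of the greedy heuristic, even under bounded time-varying traffic and delays. Without that term they need not, and the worst case over all bounded time-varying traffic is given by the ordered constraints \eqref{W}. We have not determined the worst case of the unmodified law for a general matrix when the arrivals are constant or have prescribed peak rates. It lies between $L_i$ and $\max_{\mathcal W}s_i$, and Theorem \ref{counter} shows that it can exceed $L_i$. Evaluating $\rho$ on measured correlation matrices is also left for future work.

\begin{thebibliography}{99}
\bibitem{fastroute} A. Flavel \emph{et al.}, ``FastRoute: A scalable load-aware anycast routing architecture for modern CDNs,'' in \emph{Proc. USENIX NSDI}, 2015.
\bibitem{sinha} A. Sinha, P. Mani, J. Liu, A. Flavel, and D. A. Maltz, ``Distributed load management in anycast-based CDNs,'' in \emph{Proc. Allerton Conf.}, 2015; arXiv:1509.08194.
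\bibitem{sinhaj} A. Sinha, P. Mani, J. Liu, A. Flavel, and D. Maltz, ``Distributed load management algorithms in anycast-based CDNs,'' arXiv:1603.00406, 2016.
\bibitem{agner} F. Agner \emph{et al.}, ``Decentralized PI-control and anti-windup in resource sharing networks,'' arXiv:2311.00433, 2023.
\bibitem{ahmad} S. Ahmad and A. C. Lazer, ``Average growth and total permanence in a competitive Lotka--Volterra system,'' \emph{Ann. Mat. Pura Appl.}, vol. 185, 2006.
\bibitem{hou} Z. Hou, ``Permanence criteria for Kolmogorov systems with delays,'' arXiv:1303.1668, 2013.
\bibitem{landkof} N. S. Landkof, \emph{Foundations of Modern Potential Theory}. Springer, 1972.
\bibitem{hs} D. Hershkowitz and H. Schneider, ``Lyapunov diagonal semistability of real H-matrices,'' \emph{Linear Algebra Appl.}, vol. 71, 1985.
\bibitem{pang} J.-S. Pang and R. Chandrasekaran, ``Linear complementarity problems solvable by a polynomially bounded pivoting algorithm,'' \emph{Math. Programming Study}, vol. 25, 1985.
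\bibitem{zuck} D. Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory of Computing}, vol. 3, 2007.
\bibitem{dai} J. G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.
\bibitem{ms} D. Monderer and L. S. Shapley, ``Fictitious play property for games with identical interests,'' \emph{J. Econ. Theory}, vol. 68, 1996.
\bibitem{hsv} J. Hofbauer, S. Sorin, and Y. Viossat, ``Time average replicator and best-reply dynamics,'' \emph{Math. Oper. Res.}, vol. 34, 2009.
\bibitem{book} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge Univ. Press, 1998.
\bibitem{gh} A. Gaunersdorfer and J. Hofbauer, ``Fictitious play, Shapley polygons, and the replicator equation,'' \emph{Games Econ. Behav.}, vol. 11, 1995.
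\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}\label{pf_main}

The upper bounds use only $x_i\le e^{u_i}$ and the following properties:
\begin{equation}\label{F1}
\begin{gathered}
z_i\ge0,\qquad s_i-1\le\dot z_i\le\sigma,\\
\dot z_i=s_i-1\ \text{ where }z_i>0 .
\end{gathered}
\end{equation}
If $z_i(t)>h(\delta)$, then $z_i>h(\delta)-\sigma d$ on $[t-d,t]$. On that interval $x_i\le e^{U-\beta_iT_iz_i}\le\delta$. Thus
\begin{equation}\label{F2}
z_i(t)>h(\delta)\ \Longrightarrow\ y_i(t)\le\delta\bar A_i .
\end{equation}

\textbf{Part (1).} We show that every sufficiently late time is the right endpoint of a window of bounded length over which the average of $\bm y$ is nearly in $\mathcal E$. Put $m_k=h(\delta)(2\sigma/\delta)^k$ and $\ell^*=m_N/\delta$, and let $t\ge\ell^*$.

One of the $N+1$ disjoint intervals $(m_k,m_{k+1}]$, $0\le k\le N$, contains none of the $N$ numbers $z_j(t)$. Fix such a $k$. Call node $j$ \emph{low} if $z_j(t)\le m_k$, and \emph{high} if $z_j(t)>m_{k+1}$. Let $\ell=m_k/\delta$, and let $\bar{\bm y}$ be the average of $\bm y$ over $[t-\ell,t]$.

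For a low node, \eqref{excess} gives $s_j(\bar{\bm y})\le1+m_k/\ell=1+\delta$. For a high node, throughout the window,
\[
z_j>m_{k+1}-\sigma\ell=\sigma m_k/\delta\ge h(\delta),
\]
so $\bar y_j\le\delta\bar A_j$ by \eqref{F2}. Define $y'_j=\bar y_j/(1+\delta)$ for low nodes and $y'_j=0$ for high nodes. Since $\bm C$ is nonnegative, $\bm y'\in\mathcal E$. Moreover $\bar{\bm y}\le\bm y'+\delta\bar{\bm A}$. Therefore
\[
s_i(\bar{\bm y})\le L_i+\sigma\delta\qquad\text{for every }i .
\]

Starting at $t_1$ and moving backwards, remove such windows from $[t_0,t_1]$ until the remainder is shorter than $\ell^*$. This terminates because each window has length at least $h(\delta)/\delta>0$. The remainder contributes at most $\sigma\ell^*\le h(\delta)(2\sigma/\delta)^{N+1}$ to the integral, which proves \eqref{window}. Letting $t_1\to\infty$ and then $\delta\to0$ gives $\bar s_i\le L_i$. Lemma \ref{attain} gives equality for suitable constant arrivals, and an uncontrollable overload when $L_i>1$.

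\textbf{Part (2).} Linear programming duality for \eqref{lp} provides $w_{ij}\ge0$, $j\ne i$, such that
\begin{equation}\label{dual}
s_i(\bm y)-\sum_{j\ne i}w_{ij}(s_j(\bm y)-1)\le\rho_i
\end{equation}
whenever $\bm0\le\bm y\le\bar{\bm A}$ and $y_i=0$. (Similar multipliers describe the hidden Minkowski matrices of complementarity theory \cite{pang}.) Taking $\bm y=\bm0$ shows that $\sum_jw_{ij}\le\rho$. Raising $y_i$ from $0$ increases the left side of \eqref{dual} by at most $C_{ii}y_i/T_i$.

Let $\delta=(1-\rho)/(2\sigma)$ and $v_i=z_i-\sum_{j\ne i}w_{ij}z_j$. If $v_i>h(\delta)$, then $z_i>h(\delta)$, so $C_{ii}y_i/T_i\le\sigma\delta$ by \eqref{F2}. At such times, \eqref{F1} and \eqref{dual} give
\begin{align*}
\dot v_i&\le s_i-1-\sum_{j\ne i}w_{ij}(s_j-1)\\
&\le\rho-1+\sigma\delta=-\frac{1-\rho}2 .
\end{align*}
Hence, for every $i$,
\[
v_i(t)\le\max\{h(\delta),\ \|\bm z(0)\|_\infty-(1-\rho)t/2\}.
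\]
For an index maximizing $z_i(t)$ we have $v_i(t)\ge(1-\rho)\|\bm z(t)\|_\infty$. This proves \eqref{backlog}.

\textbf{Part (3).} Let $\rho_i\ge1$. Scale down a maximizer of \eqref{lp} to a feasible $\bm y^*$ with $s_i(\bm y^*)=1$. Take $\bm A\equiv\bm y^*$ and $x_j(0)=1$ for $j\ne i$. Whatever $x_i(0)$ is, the state is stationary. As $x_i(0)\to0$, the constant value of $z_i$ tends to infinity. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{complexity}}\label{pf_complexity}

\textbf{Part (1).} Every feasible point of \eqref{lp} lies in $\mathcal E$, so $\rho>1$ excludes static safety. Conversely, suppose that $\bm y\in\mathcal E$ and $s_i(\bm y)=\max_js_j(\bm y)>1$. Then $y_i=0$, and $\bm y/s_i(\bm y)$ shows that $\rho_i\ge1$.

For the general test, fix $i$, and for a set $J$ of nodes define
\begin{multline*}
P_i(J)=\{\bm0\le\bm y\le\bar{\bm A}:\ y_j=0\ \forall j\notin J,\\
s_j(\bm y)\le s_i(\bm y)\ \forall j\}.
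\end{multline*}
Start with $J=\{1,\dots,N\}$. While some $j\in J$ has $s_j=s_i$ identically on $P_i(J)$, delete it. Let $J_i$ be the final set; finding it takes $O(N^2)$ linear programs. We claim that static safety fails if and only if $\max_{P_i(J_i)}s_i>1$ for some $i$.

If safety fails, take $\bm y\in\mathcal E$ and $i$ as in the first paragraph. Every $j$ in the support of $\bm y$ has $s_j(\bm y)\le1<s_i(\bm y)$. By induction, no such $j$ is ever deleted, so $\bm y\in P_i(J_i)$.

Conversely, let $\bm y\in P_i(J_i)$ have $s_i(\bm y)>1$. For each $j\in J_i$, some point of $P_i(J_i)$ has $s_j<s_i$. Mix these points into $\bm y$ with small positive weights. We then have both $s_i(\bm y)>1$ and $m:=\max_{j\in J_i}s_j(\bm y)<s_i(\bm y)$. The vector $\bm y/\max\{1,m\}$ lies in $\mathcal E$ and overloads node $i$.

\textbf{Part (2).} Given a graph on $\{1,\dots,n\}$ with independence number $\alpha$, add a node $0$. Let all capacities be $1$, and let $C_{00}=\bar A_0=1$. Node $j\ge1$ has $\bar A_j=\deg(j)+2$ and splits its traffic equally among itself, its neighbours and node $0$.

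Let $\bm y\in\mathcal E$. If $y_0>0$, then $s_0\le1\le\alpha$. Otherwise choose a maximal independent subset $I$ of the support of $\bm y$. Every vertex of the support is in $I$ or adjacent to it, so
\[
s_0(\bm y)=\sum_{j\ge1}y_j/\bar A_j\le\sum_{j\in I}s_j(\bm y)\le|I|\le\alpha .
\]
Equality is attained by taking $y_j=\bar A_j$ on a maximum independent set and $y_j=0$ elsewhere. Thus $L_0=\alpha$. For each fixed $\delta>0$, approximating $\alpha$ within $n^{1-\delta}$ is NP-hard \cite{zuck}, and the claim follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{harmless}}\label{pf_harmless}

From now on $\varepsilon=0$, so $x_i=\phi(u_i)$ with $\phi(u)=1/(1+e^{-u})$. Writing $\bm Y(t)=\int_0^t\bm y$, we have
\begin{equation}\label{integ}
u_i(t)=u_i(0)+\beta_i\big(T_it-S_i(\bm Y(t))\big).
\end{equation}

We need a fluid limit of the kind used in queueing theory \cite{dai}. For constant $\bm A$, a \emph{fluid solution} is a Lipschitz function $\hat{\bm u}$, together with a measurable $\hat{\bm y}$, such that $\bm0\le\hat{\bm y}\le\bm A$ and
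\begin{equation}\label{fluid}
\dot{\hat u}_i=\beta_i(T_i-S_i(\hat{\bm y})),\quad
\hat y_i=\begin{cases}A_i&\text{if }\hat u_i>0,\\0&\text{if }\hat u_i<0.\end{cases}
\end{equation}

\begin{lemma}\label{limit}
Let $\bm A$ be constant. Let $\bm u^n$ solve $\dot u_i^n=\beta_i(T_i-S_i(\bm y^n))+e_i^n(t)$, where $\bm y^n$ is given by \eqref{y} and $\sup_{i,t}|e^n_i(t)|\to0$. Suppose that $r_n\to\infty$ and that $\bm u^n(0)/r_n$ is bounded. Along a subsequence, $\bm u^n(r_nt)/r_n$ and $\bm Y^n(r_nt)/r_n$ converge locally uniformly to $\hat{\bm u}(t)$ and $\int_0^t\hat{\bm y}$ for some fluid solution. Unit row sums of $\bm C$ are not needed.
\end{lemma}
\begin{IEEEproof}
The scaled functions are uniformly Lipschitz, so the Arzel\`a--Ascoli theorem applies. The integrated differential equation and the bounds on the increments of $\bm Y^n$ pass to the limit. If $\hat u_i(t)>0$ with $t>0$, then $u_i^n(r_n\,\cdot)\to+\infty$ uniformly near $t$. As $d/r_n\to0$, we get $y_i^n(r_n\,\cdot)\to A_i$ uniformly near $t$. The case $\hat u_i(t)<0$ is symmetric.
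\end{IEEEproof}

\textbf{Part (1).} We always have $\dot u_i\le\beta_iT_i$. If $u_i(t)>U$, then $u_i>\ln(1/\eta)$ on $[t-d,t]$, so $x_i>1/(1+\eta)$ there. Hence $S_i(t)\ge C_{ii}y_i(t)\ge T_i$ and $\dot u_i(t)\le0$. It follows that $u_i\le U$ at all times. So \eqref{F1} holds, and the proofs of \eqref{window} and \eqref{backlog} apply unchanged.

\textbf{Part (2).} By Lemma \ref{attain}, it suffices to show that all limit points of $\bar{\bm y}(t)=\bm Y(t)/t$ lie in $\mathcal E$. Put $g_i(\bm y)=T_i-S_i(\bm y)$.

\emph{Reversible case.} We adapt the potential argument for fictitious play \cite{ms}, using its connection with time averages of replicator dynamics \cite{hsv}. The matrix $(C_{ji}/\pi_i)$ is symmetric, so
\[
\Phi(\bm y)=\sum_i\pi_i^{-1}y_i\big(T_i-\tfrac12S_i(\bm y)\big)
\]
has $\partial_i\Phi=g_i/\pi_i$. Since $u_i$ is Lipschitz, \eqref{integ} gives
\[
u_i(t-d_i(t))=\beta_it\,g_i(\bar{\bm y}(t))+O(1).
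\]
For all real $\omega,\theta$,
\[
\omega\,\phi(\omega+\theta)\ge\omega^+-|\omega|e^{|\theta|-|\omega|}\ge\omega^+-e^{|\theta|}.
\]
With $\omega=\beta_it\,g_i(\bar{\bm y})$, this yields $y_i(t)g_i(\bar{\bm y})\ge A_ig_i(\bar{\bm y})^+-O(1/t)$. Since $t\dot{\bar{\bm y}}=\bm y-\bar{\bm y}$, we obtain
\[
t\frac d{dt}\Phi(\bar{\bm y})\ge G(\bar{\bm y})-O(1/t),
\]
where, for $\bm0\le\bm y\le\bm A$,
\[
G(\bm y)=\sum_i\pi_i^{-1}\big[(A_i-y_i)g_i(\bm y)^++y_i(-g_i(\bm y))^+\big]\ge0 .
\]
As $\Phi(\bar{\bm y})$ is bounded, $\int_1^\infty G(\bar{\bm y}(t))\,dt/t<\infty$. Also, $G(\bar{\bm y}(t))$ is a Lipschitz function of $\ln t$, so it tends to $0$. Every zero of $G$ lies in $\mathcal E$.

\emph{Diagonally stable case.} By Brouwer's theorem, the map that projects $\bm y+\bm g(\bm y)$ onto the box $[\bm0,\bm A]$ has a fixed point $\bm y^*$. It satisfies $(y_i-y_i^*)g_i(\bm y^*)\le0$ for all $y_i\in[0,A_i]$. In particular, $\bm y^*\in\mathcal E$.

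Apply Lemma \ref{limit} with $\bm u^n=\bm u$ and any $r_n\to\infty$. Then $\hat{\bm u}(0)=\bm0$. Put
\[
V=\sum_iD_{ii}\beta_i^{-1}(A_i\hat u_i^+-y_i^*\hat u_i)\ge0 .
\]
Both $\hat u_i$ and $\hat u_i^+$ have zero derivative almost everywhere on $\{\hat u_i=0\}$. Hence \eqref{fluid} gives
\begin{align*}
\dot V&=\sum_iD_{ii}(\hat y_i-y_i^*)g_i(\hat{\bm y})\\
&\le-(\hat{\bm y}-\bm y^*)^T\bm D\bm C^T(\hat{\bm y}-\bm y^*).
\end{align*}
Since $V(0)=0$, this forces $\hat{\bm y}=\bm y^*$ almost everywhere. So every sequence $r_n\to\infty$ has a subsequence with $\bar{\bm y}(r_n)\to\bm y^*$. Thus $\bar{\bm y}(t)\to\bm y^*$.

\textbf{Part (3).} Without delay,
\[
\frac d{dt}\Phi(\bm y(t))=\sum_i\pi_i^{-1}A_i\beta_ix_i(1-x_i)g_i(\bm y)^2\ge0 .
\]
On a periodic orbit every term vanishes, so $\bm y$ is constant. Then each $u_i$ is affine in $t$ and periodic, hence constant. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{windup}}\label{pf_windup}

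\textbf{Upper bound.} Fix a trajectory with $\bm A(t)\le\bar{\bm A}$. For large $t$, let $t_j$ be the last time in $[0,t]$ at which $u_j\ge-\ln t$. On $(t_j+d,t]$ we have $y_j\le\bar A_j/t$. Hence $Y_j(t)\le Y_j(t_j)+(d+1)\bar A_j$. Order the nodes by increasing $t_j$. Since $\bm Y$ is nondecreasing, \eqref{integ} gives
\[
\sum_{k\preceq j}C_{kj}Y_k(t)\le S_j(\bm Y(t_j))+O(1)\le T_jt+O(\ln t).
\]
There are finitely many orders, so every limit point of $\bm Y(t)/t$ lies in $\mathcal W$.

\textbf{Lower bound.} Let $\bm y^*$ satisfy \eqref{W}, fix $\eta\in(0,1/2)$, and put $\tau_n=n!$. For $n\ge2$, divide $[(1-\eta)\tau_n,\tau_n]$ into $N$ equal slots, assigned to the nodes in the order $\preceq$. Let $A_j=(1-2\eta)Ny_j^*/\eta$ in the slots of node $j$, and $A_j=0$ at all other times. These arrivals are bounded.

The earlier stages contribute $O(\tau_{n-1})=o(\tau_n)$ to $\bm Y$. So, up to the end of the $n$th slot of node $j$,
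\[
S_j(\bm Y)\le(1-2\eta)T_j\tau_n+o(\tau_n).
\]
By \eqref{integ}, $u_j\ge\eta\beta_jT_j\tau_n-o(\tau_n)$ during this slot and the preceding $d$ time units. Node $j$ therefore admits a fraction $1-o(1)$ of the arrivals in the slot. Hence $\bm Y(\tau_n)/\tau_n\to(1-2\eta)\bm y^*$, and $\bar s_i\ge(1-2\eta)s_i(\bm y^*)$. Let $\eta\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{counter}}\label{pf_counter}

The ring below has the interaction pattern of the hypercycle \cite{book}. Studying a heteroclinic cycle through a piecewise linear limit follows the approach of \cite{gh}.

\textbf{Step 1: the base system.} Nodes $1,\dots,5$ are indexed modulo $5$. Each such node $j$ has $A_j=35$ and $T_j=11$. It sends one fifth of its traffic to each of the five proxies other than $j+1$, including proxy $6$. Let $C_{66}=A_6=1$ and $T_6=13.9$, and let all gains be $1$. For parameters near these, the ring obeys
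\begin{equation}\label{ringode}
\dot u_i=11-7\sum_{j\le5,\ j\ne i-1}x_j+e_i(t),\qquad i\le5 .
\end{equation}
Here $\sup|e_i|$ tends to $0$, uniformly over trajectories, as the parameters approach the base point.

\textbf{Step 2: $\rho<1$ on a nearby open set.} In the base system, $C_{j,j-k}=c_k$ on the ring, with $(c_0,\dots,c_4)=(\frac15,\frac15,\frac15,\frac15,0)$. Perturb these weights slightly so that they are positive and strictly decreasing and still sum to $4/5$. Drop the constraint $\bm y\le\bar{\bm A}$ from \eqref{lp}, which can only increase $\rho$. By \eqref{ring}, $\rho_i<1$ for $i\le5$. In the program for $\rho_6$,
\[
S_6=\tfrac14\sum_{i\le5}S_i\le\tfrac{55}4<13.9 .
\]
Hence $\rho<1$. The feasible sets satisfy $y_j\le T_j/C_{jj}$, so $\rho$ is upper semicontinuous in $(\bm C,\bm T)$. Thus every neighbourhood of the base point contains a nonempty open set on which $\bm C$ is positive and assertion (1) holds. It remains to prove assertion (2) on a whole neighbourhood of the base point.

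\textbf{Step 3: one round of the fluid model.} Consider fluid solutions of the unperturbed ring. In this step we omit hats and write $x_j=y_j/35$. Start from
\begin{equation}\label{start}
\bm u=(p,0,-a,-b,0),\quad p,a,b>0,\quad 3a<4p .
\end{equation}
For a short time $x_1=1$ and $x_3=x_4=0$, so
\[
\dot u_2=11-7(x_2+x_5),\qquad\dot u_5=4-7(x_2+x_5).
\]
Thus $u_2-u_5=7t$. Wherever $u_2>0$ we have $\dot u_5\le-3$. Suppose that $u_5(t_1)\ge0$ for a small $t_1>0$. Then $u_2(t_1)>0$, and at the last zero $t_0<t_1$ of $u_2$ we would have $u_5(t_0)>0=u_2(t_0)$. This is impossible. So $u_5<0$ for small $t>0$, whence $\dot u_2\ge4$ and $u_2>0$.

\emph{First phase.} Now $\bm x=(1,1,0,0,0)$ and $\dot{\bm u}=(-3,4,4,-3,-3)$. Since $3a<4p$, the coordinate $u_3$ reaches $0$ before $u_1$ does, after time $a/4$.

\emph{Second phase.} Here $\dot u_3=4-7x_3$, which is negative for $u_3>0$ and positive for $u_3<0$. So $u_3$ stays at $0$, $x_3=4/7$, and $\dot{\bm u}=(-7,0,0,-3,-7)$. After a further time $(p-3a/4)/7$, the round ends at
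\[
\bm u=\big(0,\ a,\ 0,\ -b-\tfrac37(p+a),\ -p\big).
\]
The solution is unique throughout. After renaming node $i$ as $i-1$, the state again has the form in \eqref{start}, with the triple
\[
M(p,a,b)=\big(a,\ b+\tfrac37(p+a),\ p\big).
\]

\textbf{Step 4: the rounds expand.} The matrix $M$ is nonnegative and primitive. Its characteristic polynomial $\lambda^3-\frac37(\lambda^2+\lambda)-1$ has exactly one positive root. It equals $-6/7$ at $1$ and $1/27$ at $4/3$. So the Perron eigenvalue satisfies $1<\lambda<4/3$, and the Perron vector $\bm\zeta=(1,\lambda,1/\lambda)$ satisfies the inequalities in \eqref{start}. By the Perron--Frobenius theorem, $\lambda^{-n}M^n$ converges to a projection onto the span of $\bm\zeta$.

Let $\bm u^\circ$ be the midpoint of the first phase of the round with triple $\bm\zeta$. Let $\mathcal B$ and $\mathcal B'$ be the closed balls of radii $2\nu$ and $\nu$ about $\bm u^\circ$ in $\mathbb R^5$. For small $\nu$, a solution starting in $\mathcal B$ completes the two phases and reaches a triple close to $\lambda\bm\zeta$. The matrices $\lambda^{-n}M^n$ are bounded and fix $\bm\zeta$. Hence, for small $\nu$, all later triples satisfy the inequalities in \eqref{start}, and the lengths of all phases are bounded below. Uniformly over $\mathcal B$, the triples grow like $\lambda^n$ and their directions converge to that of $\bm\zeta$.

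The original labels return after every five rounds, and the midpoint of a first phase depends linearly on the triple. Consequently there is a $t^*$ with the following property:

(R) \emph{Every fluid solution starting in $\mathcal B$ lies in $\mu\mathcal B'$ at some time $t'\in[1,t^*]$, for some $\mu\ge2$.}

\textbf{Step 5: return to the smooth system.} Fix $\eta\in(0,\nu)$. By Lemma \ref{limit}, arguing by contradiction, there are $r_0$ and a neighbourhood of the base point such that the following holds. If $r\ge r_0$ and $\bm u(0)\in r\mathcal B$, then on $[0,t^*]$ the function $\bm u(rt)/r$ is within $\eta$ of a fluid solution starting in $\mathcal B$.

By (R), $\bm u(rt')\in\mu r\mathcal B$, so the argument can be restarted at scale $\mu r$. The entire future of the trajectory is thus covered by segments that shadow fluid solutions in this way. We claim that, for small $\eta$, large $r_0$ and a small enough neighbourhood, every segment satisfies
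\begin{equation}\label{sum}
x_1+\dots+x_5>1.99 .
\end{equation}

Choose $\kappa>0$ smaller than half the length of every phase. At scaled times at least $\kappa$ away from every end of a round, $\hat u_1$ and $\hat u_2$ are positive, in the labels of the current round. By compactness they are uniformly positive. So $x_1+x_2>1.99$ at these times.

Now let a round end at time $\tau$, and keep its labels on $[\tau-\kappa,\tau+\kappa]$. On this window $\hat u_2>0$ and $\hat u_4,\hat u_5<0$, again uniformly. Hence $x_2>0.99$ and $x_4,x_5<0.01$ on the part of the window that lies in the segment. At its left end $\hat u_1+\hat u_3=7\kappa$, so $u_1+u_3>0$ there. At a zero of $u_1+u_3$ we would have $x_1+x_3=1$, and \eqref{ringode} would give
\[
\dot u_1+\dot u_3=8-7x_2-14x_4-7x_5+e_1+e_3>0 .
\]
So there is no first zero. Thus $u_1+u_3>0$, that is, $x_1+x_3>1$, throughout. This proves \eqref{sum}.

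\textbf{Step 6: overload.} Near the base point, $C_{j6}A_j>6.999$ for $j\le5$ and $T_6<13.91$. By \eqref{sum}, $S_6(t)>13.92$ for all $t\ge0$. Hence $u_6\to-\infty$ and $\liminf_tS_6(t)>T_6$. This holds whenever $(u_1(0),\dots,u_5(0))$ lies in the interior of $r_0\mathcal B$, with $x_6(0)\in(0,1)$ arbitrary. \hfill$\blacksquare$

\end{document}
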